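# Greedy Control with Fixed-Rate Feedback Is Within a Universal Factor of Optimal for Scalar Log-Concave Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar linear plant of gain $a$, driven by independent log-concave disturbances, is controlled over a noiseless link that carries one of $N_t$ symbols at time $t$. Khina, Nakahira, Su, Yıldız and Hassibi proved that Lloyd–Max quantization of the Bayesian prior of the state is the best greedy policy. We compare this policy with all causal policies. At every time, its mean squared estimation error is at most an absolute constant times the smallest possible error. The same factor bounds its excess quadratic cost over full-information control. The constant, which we do not compute, is independent of the gain, horizon, cost weights, disturbance densities and rate sequence, and erasures are allowed. For i.i.d. disturbances, it follows that the greedy quantizer with deadbeat control is mean-square stabilizing whenever any policy is. For i.i.d. disturbances and at least $N\ge2$ symbols per step, the factor improves to $1+O((|a|+\log N)/N)$.

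## I. Introduction

When a sensor reaches its controller through a digital link, the quantizer becomes part of the control design. One must then ask how many bits are needed for stability, and how a given number of bits should be spent.

For a scalar plant of gain $a$, the first question is well understood. Nair and Evans [2] showed that $\log_2|a|$ is the critical average rate even under unbounded disturbances, and Minero et al. [3] treated randomly varying rates. For a fixed alphabet, Yüksel [4] came within one symbol of the limit. Kostina et al. [5] proved that $\lfloor|a|\rfloor+1$ symbols suffice, and Sabag et al. [6] gave a simple explicit scheme. These constructions are designed for stability rather than cost.

On the second question, information-theoretic lower bounds [7], [9] are approached by variable-length codes to within an additive gap in rate [8], [9]. At a fixed rate, the scheme of Keeler et al. [10] approaches the full-information cost as the rate grows.

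The closest work is that of Khina et al. [1]. Following proposals in [11], [12], they apply the Lloyd–Max quantizer to the conditional probability density function (PDF) of the state at every step. Their main theorem states that, for log-concave disturbances, each step minimizes the current error *given the earlier steps*. Greedy choices need not be globally optimal [13]. Numerical results and a high-resolution approximation in [1] suggest that the loss is small. The theorem itself, however, does not bound the loss, nor does it show that the policy is stabilizing.

In this work, we turn this one-step guarantee into a global one. For the scalar log-concave model of Sec. II, we show in Sec. III that the same algorithm is within an absolute constant factor of every causal policy, at all times simultaneously. The competing policy may use non-contiguous cells and may know the future rates. To our knowledge, no such guarantee was available for this algorithm.

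The difficulty is that even a small loss per step would compound over time. In Sec. IV, we show that a Lloyd–Max step loses little when the density is nearly flat, and that repeated steps make most cells nearly flat. In Sec. V, we use these facts to build a Lyapunov function that also tolerates disturbances. A matching lower bound for all policies is derived in Sec. VI.

For i.i.d. disturbances and a fixed gain, we prove in Sec. VII that the factor tends to one at high rates, uniformly in time. Sec. VIII discusses what remains open.

## II. Problem Setup

The plant is
$$X_{t+1}=aX_t+W_t+U_t,\qquad X_0=U_0=0. \tag{1}$$
The disturbances are independent, with zero means and standard deviations $\sigma_t$. We assume throughout that $W_0$ has a log-concave PDF, and that each later $W_t$ either has a log-concave PDF or is zero. This covers both the i.i.d. setting and the linear quadratic regulator (LQR) setting of [1].

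A *policy* consists of arbitrary measurable maps
$$\ell_t=\mathcal E_t(X^t)\in\{1,\dots,N_t\},\qquad U_t=\mathcal D_t(\ell^t),$$
where $X^t=(X_1,\dots,X_t)$. The rate at time $t$ is $\log_2N_t$, and $N_t=1$ models an erasure. Unless stated otherwise, $\{N_t\}$ is deterministic and known in advance. Randomized policies do no better, as is seen by conditioning on their seeds.

For weights $q_t>0$ and $r_t\ge0$, the cost is
$$\bar J_T=\frac1T\,\mathbb E\Big[q_TX_T^2+\sum_{t=1}^{T-1}(q_tX_t^2+r_tU_t^2)\Big]. \tag{2}$$
Let $\bar J_T^0$ be its minimum when the controller observes the state directly. Put $\hat X_t=\mathbb E[X_t\mid\ell^t]$ and $D_t=\mathbb E(X_t-\hat X_t)^2$.

**Lemma 1** (Separation [7], [1, Lem. 1]). *Let $\Pi_T=q_T$ and, for $t<T$,*
$$k_t=\frac{a\Pi_{t+1}}{\Pi_{t+1}+r_t},\qquad \Pi_t=q_t+ar_tk_t,\qquad \gamma_t=(\Pi_{t+1}+r_t)k_t^2 .$$
*Every policy satisfies*
$$\bar J_T-\bar J_T^0\ge\frac1T\sum_{t=1}^{T-1}\gamma_tD_t, \tag{3}$$
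*with equality if $U_t=-k_t\hat X_t$.*

**Proposition 1** ([14], [15]). *A log-concave PDF has a unique $N$-level quantizer of minimum mean squared error, and the Lloyd–Max iteration converges to it. Its cells are intervals of positive probability, its reproduction points are their centroids, and each boundary lies midway between the adjacent centroids.*

**Algorithm 1** (Greedy control [1]). At time $t$:

1. Both terminals compute the *prior*, the PDF of $X_t$ given $\ell^{t-1}$, and its optimal $N_t$-level quantizer.
2. The observer sends the index of the cell that contains $X_t$.
3. The *posterior* is the prior restricted to that cell and normalized. The controller applies $U_t=-k_t\hat X_t$.

All priors and posteriors are log-concave [1]. We write $D_t^{\rm g}$ and $\bar J_T^{\rm g}$ for the performance of Alg. 1, and $D_t^*$ and $\bar J_T^*$ for the infima over all policies. The infimum $D_t^*$ is taken separately for each $t$.

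*Notation.* The letters $C,c$ denote positive absolute constants that may change from line to line. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold up to such constants. Logarithms without a base are natural.

## III. Global Guarantees for Greedy Control

**Theorem 1.** *There is an absolute constant $C$ such that, for every system of Sec. II, every sequence of positive integers $\{N_t\}$, and all $t$ and $T$,*
$$D_t^{\rm g}\le C\,D_t^*,\qquad \bar J_T^{\rm g}-\bar J_T^0\le C\,(\bar J_T^*-\bar J_T^0). \tag{4}$$

**Corollary 1.** *Let the disturbances be i.i.d. and log-concave, and let $\{N_t\}$ be a random process independent of them. Run Alg. 1 with $r_t\equiv0$, that is, with $U_t=-a\hat X_t$. If some policy attains $\sup_t\mathbb EX_t^2<\infty$, even one that knows all the rates in advance, then so does Alg. 1. In particular, Alg. 1 is stabilizing for a constant $N_t\equiv N>|a|$, and for i.i.d. rates with $\mathbb E[a^2/N_t^2]<1$.*

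We prove Thm. 1 by comparing both errors with
$$\Delta_t=\sum_{s=1}^t\frac{|a|^{t-s}\sigma_{s-1}}{N_sN_{s+1}\cdots N_t}. \tag{5}$$

**Theorem 2.** *For every system of Sec. II, $D_t^{\rm g}\lesssim\Delta_t^2$.*

**Theorem 3.** *For every system of Sec. II with $N_1,\dots,N_t\ge2$, $D_t^*\ge\Delta_t^2/(1800\pi e)$.*

Two reductions will be used in the proofs.

*Removing the control.* If $a=0$, every step is a fresh instance of the case $t=1$, in which the gain plays no role. Assume therefore that $a\ne0$, and set
$$Z_s=a^{1-s}W_{s-1},\qquad \tau_s^2=\operatorname{Var}Z_s,\qquad Y_t=\sum_{s\le t}Z_s,\qquad M_t=\prod_{s\le t}N_s,$$
with $M_0=1$. Since $X_t-a^{t-1}Y_t$ is a function of $\ell^{t-1}$,
$$D_t=a^{2(t-1)}\,\mathbb E\operatorname{Var}(Y_t\mid\ell^t),\qquad \Delta_t=\frac{|a|^{t-1}}{M_t}\sum_{s\le t}M_{s-1}\tau_s. \tag{6}$$
Under any policy, $\ell_s$ is a function of $Z^s$. Optimal quantization commutes with affine maps, so Alg. 1 quantizes the prior of $Y_s$. We may thus work with the random walk $Y$.

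*Removing erasures.* Let $t_1<\dots<t_m\le t$ be the times with $N_s\ge2$, and let $t_0=0$. The increments $Y_{t_j}-Y_{t_{j-1}}$ are again independent, and each is log-concave or zero. Their summands can be generated from the increments and independent seeds, so observing the summands does not help the encoder. Merging the increments does not increase the sum in (6). The increments after $t_m$ add the same amount, $\sum_{t_m<s\le t}\tau_s^2$, to the error of every policy. Hence it suffices to prove Thm. 2 and the first part of (4) when all $N_s\ge2$.

*Proof of Thm. 1 and Cor. 1.* Thms. 2 and 3 give the first inequality in (4), and Lem. 1 then gives the second.

For the corollary, condition on the rates, noting that Alg. 1 never uses future ones. Every policy has $\mathbb EX_t^2\ge D_t^*$, whereas Alg. 1 has $\mathbb EX_{t+1}^2=a^2D_t^{\rm g}+\sigma_0^2$. Averaging (4) over the rates proves the first claim. In the two special cases, $\rho^2=\mathbb E[a^2/N_t^2]<1$. Minkowski's inequality gives $(\mathbb E\Delta_t^2)^{1/2}\le\sigma_0/(1-\rho)$, and Thm. 2 applies. ∎

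## IV. Quantizer Analysis

### A. Log-Concave Functions

A *piece* is an integrable log-concave function $f$ with positive integral. Define
$$p=\int f,\qquad \|f\|=\sup f,\qquad V(f)=\min_y\int(x-y)^2f(x)\,dx,\qquad \nu(f)=\int f^{1/3}.$$
The last quantity is the usual high-resolution integral [19]. The *profile* of $f$ is $I=f\circ F^{-1}$ on $(0,p)$, where $F(x)=\int_{-\infty}^xf$. Restricting $f$ to an interval restricts its profile to an interval.

**Assertion 1** (Standard properties [16]–[18]).

- *Restriction to an interval and convolution preserve log-concavity.*
- *The profiles of pieces are exactly the positive concave functions on intervals $(0,p)$.*
- *Every piece satisfies $p^3/12\le\|f\|^2V(f)\le p^3$.*
- *If $Z$ has a log-concave PDF, then $\mathbb E[Z-y\mid Z>y]$ is nonincreasing in $y$, and $\mathbb EZ^4\lesssim(\mathbb EZ^2)^2$.*

We have $\nu=\int_0^pI^{-2/3}$, and $I$ lies above a triangle with base $[0,p]$ and height $\|f\|$. Therefore
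$$p\|f\|^{-2/3}\le\nu\le3p\|f\|^{-2/3},\qquad V\le\nu^3\le324V. \tag{7}$$

To measure how far $f$ is from flat, fix a mode $x_*$ and set
$$\omega^\pm(f)=\int_{\pm(x-x_*)>0}f^{1/3}\Big[1-\Big(\frac f{\|f\|}\Big)^{2/3}\Big]dx,\qquad \eta^\pm=\frac{\omega^\pm}{\nu},\qquad \eta=\eta^++\eta^-. \tag{8}$$
Thus $\eta=1-p\|f\|^{-2/3}/\nu\in[0,2/3]$. In terms of the profile,
$$\omega^+=\nu-\int_0^p\Big(\sup_{v\le u}I(v)\Big)^{-2/3}du, \tag{9}$$
and symmetrically for $\omega^-$.

**Lemma 2.** *If $f^{1/3}$ has mass at least $s>0$ on each side of $x$, then $\log(\|f\|/f(x))\le3\operatorname{arsinh}(\eta\nu/s)$.*

*Proof.* By symmetry, let $x\ge x_*$. We may take $s=\int_x^\infty f^{1/3}$. Regard $\phi=(f/\|f\|)^{1/3}$ as a function of the $f^{1/3}$-mass to the right. It is positive and concave, and it increases up to the value 1. With $b=\phi(s)$, this gives $\phi(u)\le b\max(1,u/s)$. Hence
$$\omega^+\ge\int_0^{s/b}\big[1-b\max(1,u/s)\big]du=s\,\frac{1-b^2}{2b}=s\sinh\log\frac1b.\qquad∎$$

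**Lemma 3** (Adding a disturbance). *Let $X$ have a log-concave PDF $f$. Let $Z$ be independent of $X$ and log-concave, with variance $\tau^2$. The PDF $\tilde f$ of $X+Z$ satisfies*
$$\nu(f)^{3/2}\le\nu(\tilde f)^{3/2}\le\nu(f)^{3/2}+C\tau,\qquad \eta^\pm(\tilde f)\le\eta^\pm(f)+\frac{C\tau}{\nu(f)^{3/2}}.$$

*Proof.* Assume $\mathbb EZ=0$, and set $I(0)=I(1)=0$. By Jensen's inequality,
$$\tilde f(x)=\mathbb E\,I(F(x-Z))\le I(\tilde F(x)).$$
Thus $\tilde I\le I$, which is the dispersive ordering of Lewis and Thompson [20]. It gives $\tilde\nu\ge\nu$ and, by (9), $\tilde\omega^\pm\le\omega^\pm+\tilde\nu-\nu$.

Let $\psi_k(x)=\sup_{|y-x|\le k\tau}f(y)^{1/3}$. By unimodality, $\int\psi_k=\nu+2k\tau\|f\|^{1/3}$. Moreover,
$$f(x-Z)^{1/3}\le\psi_0(x)+\sum_{k\ge0}\mathbf 1\{|Z|>k\tau\}\,\big(\psi_{k+1}(x)-\psi_k(x)\big).$$
Take the $L^3$ norm over $Z$ and integrate over $x$. Since $\Pr(|Z|>k\tau)\lesssim k^{-4}$, we obtain from (7)
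$$\int_0^1\big|\tilde I^{-2/3}-I^{-2/3}\big|=\tilde\nu-\nu\lesssim\tau\|f\|^{1/3}\asymp\tau\nu^{-1/2}. \tag{10}$$
This proves the bound on $\eta^\pm(\tilde f)$. It also proves the upper bound on $\tilde\nu$ when $\tau\le\nu^{3/2}$. For larger $\tau$, use $\tilde\nu^3\lesssim V(f)+\tau^2\le2\tau^2$. ∎

### B. A Single Lloyd–Max Step

Let $N\ge2$. The optimal quantizer of $f/p$ splits $f$ at *cuts* $y_1<\dots<y_{N-1}$ into pieces $f_1,\dots,f_N$. We write $p_i,\nu_i,\eta_i,\eta_i^\pm$ for their parameters and $c_i$ for their centroids. By Prop. 1,
$$d_j:=y_j-c_j=c_{j+1}-y_j .$$

**Lemma 4.** *The one-sided derivatives of $\log f$ at $y_j$ are at most $1/d_j$ in absolute value. For $i\in\{j,j+1\}$, we have $\|f_i\|\le e^2f(y_j)$ and*
$$\Big|\log\frac{2d_j\|f_i\|^{1/3}}{\nu_i}\Big|\lesssim\eta_i,\qquad p_id_j^2\asymp\nu_i^3,\qquad p_j\asymp p_{j+1}. \tag{11}$$

*Proof.* Suppose that the left derivative is $\kappa>0$. Then $f(x)e^{-\kappa x}$ is nondecreasing on cell $j$. Within that cell, the distance to $y_j$ is therefore stochastically smaller than an exponential variable of rate $\kappa$, so $d_j\le1/\kappa$. Symmetry and concavity give the first claim.

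Take $i=j+1$, the other case being symmetric. Since $f_i$ increases up to its mode, $c_i$ is at least the midpoint of $y_j$ and that mode. The mode is thus within $2d_j$ of $y_j$, and $\|f_i\|\le e^2f(y_j)$.

The profile $I_i$ of $f_i$ satisfies $I_i(u)\ge f(y_j)(1-u/p_i)$, and $d_j=\int_0^{p_i}(1-u/p_i)I_i(u)^{-1}du$. Using $1-z\le\frac32(z^{-2/3}-1)$, we get
$$0\le d_j-\frac{p_i}{2\|f_i\|}\le\frac{e^2}{\|f_i\|}\int_0^{p_i}\Big(1-\frac{I_i}{\|f_i\|}\Big)du\lesssim\frac{p_i\eta_i}{\|f_i\|}.$$
Together with $(1-\eta_i)\nu_i=p_i\|f_i\|^{-2/3}$, this yields (11). ∎

Let $\beta_i=N\nu_i/\nu$. These numbers average to one. The next lemma quantifies how close they are to being equal.

**Lemma 5** (Balance). *For every piece and every $N\ge2$:*

(a) *$\beta_i\asymp1$.*

(b) *For an absolute constant $\theta>0$,*
$$\omega^+(f)\ge\omega^+(f_N)+(1+\theta)\sum_{i<N}\omega^+(f_i),$$
*and symmetrically for $\omega^-$. In particular, $\frac1N\sum_i\beta_i\eta_i\le\eta$.*

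(c) *$\sum_{k<i\le N-k}\eta_i\lesssim N\eta/k$ for every integer $k\ge1$, and $\sum_i\eta_i\lesssim\log N$.*

(d) *$|\beta_i-1|\lesssim N\eta$, and $\frac1N\sum_i\beta_i^3\le1+C\eta\min(1,N\eta)$.*

*Proof.* (a) We move one reproduction point, as in the micro–macro inequalities of [21]. Fix $i\ne j$. Delete $c_j$ and map cell $j$ to a neighboring centroid. By (11), this increases the distortion by at most $C\nu_j^3$. Now insert a point at the centroid of the part of cell $i$ to the right of $c_i$. This saves at least
$$\frac1{p_i}\Big(\frac12\int|x-c_i|f_i\Big)^2\ge\frac{p_i^3}{64\|f_i\|^2}\gtrsim\nu_i^3 .$$
Optimality forces $\nu_i\lesssim\nu_j$.

(b) Cell $i$ contributes $\omega^+(f_i)$ to the integral defining $\omega^+(f)$. If it lies to the right of the mode, it also contributes the extra term $p_i(f(y_{i-1})^{-2/3}-\|f\|^{-2/3})$. If $i<N$ and $\omega^+(f_i)>0$, then $y_i$ lies to the right of the mode and
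$$\omega^+(f_i)\le p_i\big(f(y_i)^{-2/3}-\|f\|^{-2/3}\big).$$
Since $p_i\asymp p_{i+1}$, this is at most a constant times the extra term of cell $i+1$.

(c) Let $\Theta_j=\log(\|f\|/f(y_j))$. By (a) and Lem. 2,
$$\Theta_j\le3\operatorname{arsinh}\frac{CN\eta}{\min(j,N-j)}. \tag{12}$$
For $1<i<N$, let $o_i$ be the total variation of $\log f$ on cell $i$. Then
$$\eta_i\le o_i,\qquad \Big|\log\frac{d_i}{d_{i-1}}\Big|\le o_i,\qquad \sum_{j<i\le j'}o_i\le\Theta_j+\Theta_{j'}. \tag{13}$$
The first bound follows from (8). The second follows by comparing $\int(y_i-x)f_i$ with $\int(x-y_{i-1})f_i$, and the third from unimodality. Both claims follow from (12), (13) and $\eta_1,\eta_N\le1$.

(d) Put $i^*=\min(i,N+1-i)$. Then $\eta_i\lesssim N\eta/i^*$, by (c) if $i^*>1$ and by (a) and (b) if $i^*=1$. Cell $i$ touches a cut $y_j$ with $\min(j,N-j)\ge i^*/2$. The middle index $j_0=\lfloor N/2\rfloor$ satisfies the same inequality. By (11)–(13),
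$$\Big|\log\frac{\nu_i}{2d_{j_0}\|f\|^{1/3}}\Big|\lesssim\eta_i+\Theta_j+\Theta_{j_0}\lesssim\frac{N\eta}{i^*}.$$
With $i_0=\lceil N/2\rceil$, this and (a) give $|\beta_i-\beta_{i_0}|\lesssim\min(1,N\eta/i^*)$. The first claim follows because the $\beta_i$ average to one. For the same reason,
$$\frac1N\sum_i\beta_i^3-1=\frac1N\sum_i(\beta_i-1)^2(\beta_i+2)\lesssim\frac1N\sum_i(\beta_i-\beta_{i_0})^2.$$
The last expression is at most $\frac CN\sum_{k\ge1}\min(1,N\eta/k)^2\lesssim\eta\min(1,N\eta)$. ∎

The extreme cells need a sharper estimate, because they may never become flat. The last cell of an exponential PDF, for example, is again exponential. For a piece whose support has a finite left endpoint, let $G(f)=pm^2$, where $m$ is the distance from that endpoint to the centroid.

**Lemma 6** (Contraction of the last cell). *For every such piece and every $N\ge2$,*
$$N^2G(f_N)\le\tfrac78\,G(f).$$

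*Proof.* Let $y_0$ be the left endpoint and $d_0=c_1-y_0$. For $0\le j<N$, let $P_j$ be the mass to the right of $y_j$, let $m_j$ be its mean distance from $y_j$, and put $G_j=P_jm_j^2$.

Fix $j\ge1$. We drop the index $j$ and mark the index $j-1$ by a prime. Cell $j$ has mass $p=P'-P$ and length $d'+d$, so
$$m'=d'+(m+d)P/P'. \tag{14}$$
The main step is the inequality
$$P'd'\ge Pd\,(1+d/m). \tag{15}$$
Normalize so that $y_j=0$ and $f(0)=1$, and let $\kappa$ be a supergradient of $\log f$ at $0$. Since $(P'd'-Pd)/P=d'-d+pd'/P$, (15) follows from the three bounds
$$pd'\ge2d^2,\qquad d'-d\ge\tfrac23\kappa d^2,\qquad \frac2P\ge\frac1m-\tfrac23\kappa. \tag{16}$$

*First bound.* Replace the cell by $[-L,0]$, and let $L$ grow from zero to its actual value. The derivative of $pd'$ is $p$. The derivative of $2d^2$ is $4dd'f(-L)/p\le L^2f(-L)/p$. This is at most $p$, because log-concavity gives $p\ge L\sqrt{f(-L)}$.

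For the other two bounds, we use the odd increasing function $\mathcal L(z)=\coth z-1/z$. On an interval of length $2w$, the centroid of $e^{\kappa x}$ exceeds the midpoint by $w\mathcal L(\kappa w)$. For $z\ge0$,
$$\frac z{3+z}\le\mathcal L(z)\le\min\Big(\frac z3,\frac z{1+z}\Big). \tag{17}$$
These inequalities rearrange, respectively, to
$$(2z-3)e^{2z}+2z^2+4z+3\ge0,\qquad 3z\cosh z\le(3+z^2)\sinh z,\qquad e^{2z}\ge1+2z+2z^2 ,$$
each of which follows by comparing Taylor coefficients.

*Second bound.* Let $w=(d+d')/2$ and $z=\kappa w$. As $f(x)e^{-\kappa x}$ is nondecreasing on the cell,
$$d'-d\ge2w\mathcal L(z). \tag{18}$$
If $\kappa>0$, then $d\le3w/(3+z)\le w$, so $d'-d\ge2wz/(3+z)\ge\frac23\kappa d^2$. If $\kappa\le0$, we may assume $d'<d$. Then $w\le d$ and $d'-d\ge\frac23\kappa w^2\ge\frac23\kappa d^2$.

*Third bound.* We have $f(x)\le e^{\kappa x}$ for $x>0$. If equality holds throughout, then $P=m=-1/\kappa$ and the bound is clear. Otherwise, choose $v$ with $\int_0^{2v}e^{\kappa x}dx=P$, and put $z=\kappa v$. Then
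$$m\ge v(1+\mathcal L(z)),\qquad \frac2P=\frac{1-z+z\mathcal L(z)}v.$$
It therefore suffices to show that
$$z\mathcal L(z)+\frac{\mathcal L(z)}{1+\mathcal L(z)}\ge\frac z3.$$
For $z\ge0$, the left side is at least $\frac{z^2}{3+z}+\frac z{3+2z}\ge\frac z3$. For $z<0$, put $\lambda=\mathcal L(|z|)$. By (17),
$$\frac\lambda{1-\lambda}=\lambda+\lambda\,\frac\lambda{1-\lambda}\le\frac{|z|}3+\lambda|z|,$$
as required. This proves (15).

*Iteration over the cuts.* By (14) and (15), $m'/d'\le1+m/d$. Since $m_{N-1}=d_{N-1}$, it follows that $\delta:=d/m\ge1/(N-j)$.

Put $R=\sqrt{P'/P}$, so that $\sqrt{G'/G}=Rm'/m$. If $R\ge1+\delta$, this ratio is at least $1+\delta$, because $m'\ge m$ by Assert. 1. If $R<1+\delta$, then (14) and (15) give
$$\frac{Rm'}m=\frac1R\Big(1+\delta+\delta\,\frac{P'd'}{Pd}\Big)\ge\frac{(1+\delta)^2}R\ge1+\delta .$$
Multiplying over $1\le j\le N-2$ yields $G_0/G_{N-2}\ge N^2/4$.

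At $j=N-1$, we have $\delta=1$. With $\rho=d'/d$, (14) gives $G'/G=(2/R+\rho R)^2\ge8\rho$. Lem. 4 gives $\kappa\ge-1/d$, so (17) and (18) imply $1-\rho\le(1+\rho)^2/6$. Hence $\rho\ge4/7$, and
$$\frac{G_0}{G_{N-1}}\ge\frac{N^2}4\cdot\frac{32}7=\frac87N^2.\qquad∎$$

### C. Successive Refinement

Split a piece $f$ optimally into $N_1$ pieces, split each of these into $N_2$ pieces, and so on, with all $N_k\ge2$. This is Alg. 1 with no disturbance after the first.

**Proposition 2.** *There is an absolute constant $C_1$ such that the $M_n$ pieces $g$ of generation $n$ satisfy*
$$M_n^2\sum_g\nu(g)^3\le C_1\nu(f)^3,\qquad M_n^2\sum_g\nu(g)^3\eta(g)\le C_1(7/8)^n\nu(f)^3.$$

*Proof.* Normalize $\nu(f)=1$, and call $M_k^2\nu(g)^3$ the *weight* of a piece $g$ of generation $k$. Call the leftmost and rightmost pieces of each generation *outer*.

By (11), $G\asymp\nu^3$ for every rightmost piece other than $f$. Apply Lem. 5(a) to the first split and Lem. 6 to the later ones. By symmetry, both outer pieces of generation $k$ have weight $O((7/8)^k)$. By Lem. 5(a), their children have total weight $O((7/8)^k)$ as well.

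Let $g$ be a piece of generation $k$ that is not outer but has an outer parent, and let $L$ be its length. Each endpoint of $g$ is a cut, created when either $g$ or its parent was formed. By Lem. 4, $g\ge e^{-2}\|g\|$ at both endpoints, and hence between them. Its centroid is therefore at distance at least $cL$ from each endpoint. The distance $d_j$ associated with either cut is no smaller, because it is measured to the centroid of a cell that contains $g$. By Lem. 4 again, $\log g$ is Lipschitz on its support, with a constant $\kappa\lesssim1/L$.

Consider a split of $g$, or of one of its descendants, of length $\lambda$. As in (13), all distances between centroids and the endpoints of their cells agree to within a factor $e^{\kappa\lambda}$. Every child therefore has length at most
$$\frac{\lambda e^{\kappa\lambda}}{N-1+e^{\kappa\lambda}}\le\lambda\min\Big(1-c,\ \frac{e^{\kappa\lambda}}N\Big).$$
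Lengths thus decay geometrically, and the product of the factors $e^{\kappa\lambda}$ along any path is bounded. The $M_n/M_k$ descendants of $g$ in generation $n$ consequently have length $O(LM_k/M_n)$. Their total weight is at most $C$ times that of $g$, and each has $\eta\lesssim2^{k-n}$.

Every piece of generation $n$ is outer, or is such a $g$, or descends from one. The two sums are therefore at most $C\sum_{k\le n}(7/8)^k$ and $C\sum_{k\le n}(7/8)^k2^{k-n}$, respectively. ∎

## V. Controller Analysis

### A. A Lyapunov Function

For $\varepsilon\in(0,1]$ and $K\ge1$, both to be fixed, define
$$\chi(z)=\frac{\varepsilon z}{\varepsilon+z},\qquad S(f)=\chi(\eta^+)+\chi(\eta^-),\qquad \Psi(f)=\nu^3\,(1+KS). \tag{19}$$
Note that $\chi(\eta)\le S\le\min(\eta,2\varepsilon)$. Both $\nu^3$ and $\Psi$ are homogeneous of degree one in $f$. If $f$ is a prior, $\sum_i\Psi(f_i)$ is therefore the expected value of $\Psi$ at the posterior.

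The bounded slope of $\chi$ keeps the effect of a disturbance linear in its size. The curvature of $\chi$ compensates for unequal cells.

**Lemma 7.** *There are absolute constants $\varepsilon,\eta_0>0$ and $K_0,C_0\ge1$ such that, for all $K\ge K_0$, all $N\ge2$ and every piece $f$:*

(a) *$N^2\sum_i\Psi(f_i)\le C_0(1+K/\sqrt N)\,\nu^3$.*

(b) *If $\eta\le\eta_0$, then $N^2\sum_i\Psi(f_i)\le\Psi(f)$.*

*Proof.* With $\bar S=\frac1N\sum_i\beta_i^3S(f_i)$, we have
$$N^2\sum_i\Psi(f_i)=\nu^3\Big(\frac1N\sum_i\beta_i^3+K\bar S\Big).$$
Bound $S(f_i)$ by $2\varepsilon$ on the first and last $k$ cells, and by $\eta_i$ elsewhere. Lem. 5(a),(c) gives
$$\bar S\lesssim k\varepsilon/N+\eta/k\qquad\text{for every integer }k\ge1. \tag{20}$$
Taking $k=\lceil\sqrt N\rceil$ proves (a).

By Lem. 5(d), part (b) follows for large $K_0$ once we show that
$$\bar S\le S-\tfrac14\eta\min(1,N\eta). \tag{21}$$
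Set $\eta_0=\theta'\varepsilon$, where $0<\theta'\le1$ and $(1+\theta')^2<1+\theta$. The implied constants below do not depend on $\varepsilon$.

*Case 1: $N\eta\ge A\varepsilon$, where $A\ge1$.* Taking $k=\lceil\sqrt{N\eta/\varepsilon}\rceil$ in (20) gives $\bar S\lesssim\eta/\sqrt A$. Fix the absolute constant $A$ so that $\bar S\le\eta/4$. Since $S\ge\chi(\eta)\ge\eta/2$, (21) holds.

*Case 2: $N\eta<A\varepsilon$.* For small $\varepsilon$, Lem. 5(d) gives $\frac12\le\beta_i\le\frac32$. With $\mu_i=\beta_i/N$, Lem. 5(b),(d) gives
$$\bar S=\sum_i\mu_i\beta_i^2S(f_i)\le\sum_i\mu_iS(f_i)+CN\eta^2.$$
Put $z=\eta^+$ and $\alpha=\mu_N\eta_N^+\le z$. By Lem. 5(b),
$$\sum_i\mu_i\chi(\eta_i^+)\le\mu_N\chi(\alpha/\mu_N)+\frac{z-\alpha}{1+\theta}.$$
Since $\chi'\ge(1+\theta')^{-2}$ on $[0,z]$ and $Nz<A\varepsilon$,
$$\chi(z)-\chi(\alpha)-\frac{z-\alpha}{1+\theta}\gtrsim z-\alpha\gtrsim\frac{N(z-\alpha)^2}\varepsilon .$$
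Since $1/\mu_N-1\ge N/6$ and $\alpha/\mu_N\le2A\varepsilon$,
$$\chi(\alpha)-\mu_N\chi(\alpha/\mu_N)=\frac{\varepsilon\alpha^2(1/\mu_N-1)}{(\varepsilon+\alpha)(\varepsilon+\alpha/\mu_N)}\gtrsim\frac{N\alpha^2}\varepsilon .$$
Together these give $\sum_i\mu_i\chi(\eta_i^+)\le\chi(\eta^+)-cN(\eta^+)^2/\varepsilon$. The same holds for $\eta^-$. Hence
$$\bar S\le S-(c/\varepsilon-C)N\eta^2,$$
and a sufficiently small $\varepsilon$ gives (21). ∎

We now fix the remaining constants, in this order. Choose $K\ge K_0$, and then an integer $n\ge1$, such that
$$K\chi(\eta_0)\ge2C_0(C_1+2),\qquad KC_1(7/8)^n\le1. \tag{22}$$
Both are absolute constants, so $\Psi\asymp V$. As $\chi$ is increasing and 1-Lipschitz, Lem. 3 yields
$$\Psi(\tilde f)^{1/2}\le\Psi(f)^{1/2}+C\tau. \tag{23}$$

### B. Accumulation over Time

Let $\pi_s$ and $\hat\pi_s$ be the prior and posterior of $Y_s$ under Alg. 1, with all $N_s\ge2$. If the prior is far from flat, we wait several steps before evaluating $\Psi$, in the spirit of state-dependent drift criteria [22]. This requires a continuity property.

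**Lemma 8.** *Fix $N_1,\dots,N_b$. Consider a sequence of systems with $\|\pi_1\|=1$ in which $\tau_2,\dots,\tau_{b+1}\to0$. There are a subsequence and a log-concave PDF $f$ with the following property. The probabilities of all values of $\ell^b$, and the values of $\nu$ and $\eta$ at all priors and posteriors up to $\pi_{b+1}$, converge to those of the disturbance-free run started from $f$.*

*Proof.* Say that PDFs converge if their profiles converge pointwise on $(0,1)$ to a positive function. By concavity, such convergence is locally uniform. The initial profiles satisfy $\min(u,1-u)\le I(u)\le1$, so a subsequence converges.

Consider any convergent sequence. Concavity gives $\sup_{[v,1-v]}I\ge(1-2v)\sup I$, so the suprema converge. The bound $I(u)\ge\min(u,1-u)\sup I$ permits dominated convergence. Thus $\nu$ and $\eta$ converge, and the quantile functions $u\mapsto\int_{1/2}^uI^{-1}$, where $I^{-1}=1/I$, converge in $L^2(0,1)$.

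The distortion, as a function of the quantile levels of the cuts, therefore converges uniformly on the closed simplex of these levels. Its limit is continuous and has a unique minimizer by Prop. 1. Hence the optimal levels converge, and so do the cell probabilities and the posteriors.

Finally, by (10), a disturbance of vanishing variance changes $I^{-2/3}$ by $o(1)$ in $L^1$. By concavity, it does not change the limit. Induction on the time completes the proof. ∎

**Lemma 9.** *There is an integer $b\in[1,n]$, determined by $\pi_1$ and the rates, such that*
$$M_b\,\big(\mathbb E\Psi(\pi_{b+1})\big)^{1/2}\le\Psi(\pi_1)^{1/2}+C\sum_{s=2}^{b+1}M_{s-1}\tau_s. \tag{24}$$

*Proof.* By (23) and Minkowski's inequality, it suffices to prove (24) with $\hat\pi_b$ in place of $\pi_{b+1}$. If $\eta(\pi_1)\le\eta_0$, take $b=1$ and use Lem. 7(b).

Otherwise, let $b$ be the first index $s\le n$ with $N_s>K^2$, or $b=n$ if there is none. Rescale the state so that $\|\pi_1\|=1$. Put $\nu=\nu(\pi_1)\ge1$ and $\tau=\max_{2\le s\le b}\tau_s$, with $\tau=0$ if $b=1$.

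Only finitely many rate sequences have length at most $n$ and entries at most $K^2$. Prop. 2, (22) and Lem. 8 therefore provide an absolute $\delta>0$ such that $\tau\le\delta$ implies
$$M_{b-1}^2\,\mathbb E\,\nu(\pi_b)^3\le(C_1+1)\nu^3$$
and, if also $N_1,\dots,N_n\le K^2$,
$$M_n^2\,\mathbb E\big[\nu(\hat\pi_n)^3(1+K\eta(\hat\pi_n))\big]\le(C_1+2)\nu^3.$$
Indeed, a sequence of counterexamples with $\tau\to0$ would have a limit that violates Prop. 2.

Suppose that $\tau\le\delta$. If $N_b>K^2$, combine the first bound with Lem. 7(a). If not, use the second bound and $S\le\eta$. In either case, by (22),
$$M_b^2\,\mathbb E\Psi(\hat\pi_b)\le2C_0(C_1+2)\nu^3\le K\chi(\eta_0)\nu^3\le\Psi(\pi_1).$$

Suppose now that $\tau>\delta$. Then $\mathbb EV(\pi_b)\le\operatorname{Var}Y_b\le1+n\tau^2\lesssim\tau^2$. Since $M_{b-1}\le K^{2n}$, Lem. 7(a) gives $M_b^2\,\mathbb E\Psi(\hat\pi_b)\lesssim\tau^2$. This is covered by the sum in (24). ∎

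*Proof of Thm. 2.* Redefine $N_s=2$ and $Z_s=0$ for $s>t$. This does not affect $D_t^{\rm g}$. The process
$$\xi_s=M_{s-1}^2\,\nu(\pi_s)^3$$
is a submartingale with respect to the histories $\ell^{s-1}$. Indeed, $N^2\sum_i\nu_i^3\ge\nu^3$, and disturbances do not decrease $\nu$.

We claim that, for all $s\ge1$ and with the constant of (24),
$$\mathbb E\big[\xi_{\max(s,t+1)}\mid\ell^{s-1}\big]^{1/2}\le M_{s-1}\Psi(\pi_s)^{1/2}+C\sum_{j>s}M_{j-1}\tau_j. \tag{25}$$
For $s>t$, this holds because $\nu^3\le\Psi$. For $s\le t$, use backward induction. Fix $\ell^{s-1}$, and apply Lem. 9 to the system restarted from $\pi_s$ to obtain $b$. By the submartingale property, replacing $\xi_{t+1}$ by $\xi_{\max(s+b,t+1)}$ can only increase the left side of (25). The claim at $s+b$, Minkowski's inequality, and (24) multiplied by $M_{s-1}$ now give the claim at $s$.

Take $s=1$. Since $\pi_{t+1}=\hat\pi_t$, $V\le\nu^3$ and $\Psi(\pi_1)\lesssim\tau_1^2$,
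$$M_t\big(\mathbb EV(\hat\pi_t)\big)^{1/2}\le(\mathbb E\xi_{t+1})^{1/2}\lesssim\sum_{s\le t}M_{s-1}\tau_s .$$
The theorem follows from (6). ∎

## VI. A Lower Bound for All Policies

The entropy-power argument of [2], [9] bounds $D_t^*$ from below by a constant times the sum of the *squares* of the terms in (5). This is too weak for Thm. 1. We start from the same entropy recursion, but keep the term that measures how much the next disturbance obscures the last message.

**Lemma 10.** *Let $Z_1,\dots,Z_t$ be independent, with $Z_s$ uniform on $[0,L_s]$ and $0<L_{s+1}\le L_s/2$. Every causal encoder satisfies*
$$\mathbb E\operatorname{Var}(Y_t\mid\ell^t)\ge\frac1{2\pi e}\Big(\frac1{10M_t}\sum_{s\le t}M_{s-1}L_s\Big)^2.$$

*Proof.* For $0\le s<t$ and each value $v$ of $\ell^s$, let $g_v$ be the unnormalized density of $Y_{s+1}$ on the event $\{\ell^s=v\}$. With $h$ denoting differential entropy and TV total variation, define
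$$\Lambda_s=M_s\,e^{h(Y_{s+1}\mid\ell^s)},\qquad \Gamma_s=\sum_v\mathrm{TV}(g_v).$$
We have $\mathrm{TV}(g_v)\ge2\|g_v\|\ge2\Pr(\ell^s=v)\,e^{-h(Y_{s+1}\mid\ell^s=v)}$. Also, $g_v$ is a convolution with a uniform PDF of width $L_{s+1}$. Hence, by Jensen's inequality,
$$2M_s/\Lambda_s\le\Gamma_s\le2/L_{s+1}. \tag{26}$$

For $s\ge1$, let $\epsilon_s$ be the smallest probability of error in guessing $\ell_s$ from $(Y_{s+1},\ell^{s-1})$. The entropy of a discrete law is at least one minus its largest atom. Therefore
$$\begin{aligned}h(Y_{s+1}\mid\ell^s)&=h(Y_{s+1}\mid\ell^{s-1})-H(\ell_s\mid\ell^{s-1})+H(\ell_s\mid Y_{s+1},\ell^{s-1})\\&\ge h(Y_s\mid\ell^{s-1})-\log N_s+\epsilon_s,\end{aligned}$$
which gives
$$\Lambda_s-\Lambda_{s-1}\ge\epsilon_s\Lambda_{s-1}. \tag{27}$$

Next, we show that
$$\Gamma_s\le\Gamma_{s-1}+8\epsilon_s/L_{s+1}. \tag{28}$$
Fix a value $v$ of $\ell^{s-1}$ and put $L=L_{s+1}$. Write $g=g_v=\sum_if_i$, where $f_i$ is the density of $Y_s$ on $\{\ell^s=(v,i)\}$. For each $y$, let $i(y)$ maximize $\int_{y-L}^yf_i$, and put $m_y=g-f_{i(y)}$. The contribution of $v$ to $\epsilon_s$ is
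$$\epsilon(v)=\frac1L\int\!\!\int_{y-L}^ym_y(x)\,dx\,dy.$$
With $\nabla f(x)=f(x+L/2)-f(x)$, the triangle inequality gives
$$\sum_i|\nabla f_i(x)|\le|\nabla g(x)|+2m_y(x)+2m_y(x+L/2).$$
Integrate over $x\in[y-L,y-L/2]$, then over $y$, and divide by $L/2$:
$$\sum_i\|\nabla f_i\|_1\le\|\nabla g\|_1+4\epsilon(v)\le\tfrac L2\mathrm{TV}(g)+4\epsilon(v).$$
Moreover, $\mathrm{TV}(g_{(v,i)})=\|f_i(\cdot+L)-f_i\|_1/L\le2\|\nabla f_i\|_1/L$. Summing over $i$ and $v$ proves (28).

Let $\zeta_s=\Lambda_sL_{s+1}\Gamma_s$. By (26)–(28),
$$\zeta_s\le\Lambda_{s-1}(L_{s+1}\Gamma_{s-1}+8\epsilon_s)+2(\Lambda_s-\Lambda_{s-1})\le\tfrac12\zeta_{s-1}+10(\Lambda_s-\Lambda_{s-1}).$$
Sum over $s$, using $\zeta_0=2\Lambda_0$ and $\zeta_s\ge2M_sL_{s+1}$:
$$\sum_{s\le t}M_{s-1}L_s\le\tfrac12\sum_{s<t}\zeta_s\le10\Lambda_{t-1}.$$
Finally, $h(Y_t\mid\ell^t)\ge\log(\Lambda_{t-1}/M_t)$, and $2\pi e\,\mathbb E\operatorname{Var}(Y_t\mid\ell^t)\ge e^{2h(Y_t\mid\ell^t)}$. ∎

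*Proof of Thm. 3.* Generate $Z_s$ as the abscissa of a uniform point under the graph of its PDF $f_{Z_s}$. Given the height of that point, $Z_s$ is uniform on an interval, whose length we call $L_s$. Since $\mathbb E[1/L_s]=\|f_{Z_s}\|\le1/\tau_s$, we have $\mathbb EL_s\ge\tau_s$. If $Z_s=0$, put $L_s=0$. Reveal all heights to the decoder, which can only reduce its error.

Select indices backward. Start from the last index with $L_s>0$. After selecting $j$, select the largest $s<j$ with $L_s\ge2L_j$, and stop if there is none. As all $N_s\ge2$, the indices skipped immediately below $j$ contribute at most $2M_{j-1}L_j$ to $\sum_sM_{s-1}L_s$. The selected indices thus carry at least one third of this sum.

Reveal the unselected increments as well. The messages sent before the first selected time are now constants. Combine the messages sent from each selected time until just before the next (or until $t$) into one symbol. The ratios $M_{j-1}/M_t$ at the selected times are unchanged. Up to known shifts, Lem. 10 applies and bounds the conditional error from below by
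$$\frac1{2\pi e}\Big(\frac1{30M_t}\sum_{s\le t}M_{s-1}L_s\Big)^2.$$
Average over the heights, and use Jensen's inequality, $\mathbb EL_s\ge\tau_s$ and (6). ∎

## VII. High-Rate Limit

**Theorem 4.** *Let the disturbances be i.i.d. with a log-concave PDF $f_W$, and let $N_t\ge N\ge2$ for all $t$. Then both inequalities in (4) hold with the factor*
$$1+C\,\frac{|a|+\log N}N,$$
*where $C$ is an absolute constant.*

The proof uses a version of the classical high-resolution formula [19] that is uniform over log-concave PDFs. Let $V_N(f)$ be the optimal $N$-level distortion of $f$.

**Lemma 11.** *For every log-concave PDF $f$ and every $N\ge2$,*
$$\Big|\frac{12N^2V_N(f)}{\nu^3}-1\Big|\lesssim\frac{\log N}N.$$

*Proof.* By Assert. 1, the optimal cells satisfy $12V(f_i)\ge\nu_i^3(1-\eta_i)^3$. The lower bound follows from $\sum_i\nu_i^3\ge\nu^3/N^2$ and Lem. 5(a),(c).

For the upper bound, cut $f$ into $N$ pieces $g_i$ with $\nu(g_i)=\nu/N$. By (7), each end piece has $V\le(\nu/N)^3$. For the others, let $o_i=\log(\sup g_i/\inf g_i)$, with the infimum taken over the support. Concavity of the profile of $f^{1/3}$ gives $o_i\le3\log2$. Lem. 2 and unimodality give $\sum_io_i\lesssim\log N$. The quantile function of $g_i$ is Lipschitz with constant $1/\inf g_i$, so
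$$12V(g_i)\le\frac{(\int g_i)^3}{(\inf g_i)^2}\le\Big(\frac\nu N\Big)^3e^{2o_i}\le\Big(\frac\nu N\Big)^3(1+Co_i).$$
Summing over $i$ completes the proof. ∎

*Proof of Thm. 4.* Put $\delta=(|a|+\log N)/N$. By Thm. 1, we may assume that $\delta$ is below a small absolute constant. Then $|a|\le N/2$, and Thm. 2 gives $D_{t-1}^{\rm g}\lesssim\sigma_0^2/N^2$, with $D_0^{\rm g}=0$.

Given $\ell^{t-1}$, the prior $\pi$ of $X_t$ is the PDF of $W_{t-1}$ plus an independent variable that is log-concave or constant. The variance of that variable has mean $a^2D_{t-1}^{\rm g}$. Lem. 3 with $f=f_W$, and Minkowski's inequality, give
$$\big(\mathbb E\,\nu(\pi)^3\big)^{1/2}\le\nu(f_W)^{3/2}+\frac{C|a|\sigma_0}N\le(1+C\delta)\,\nu(f_W)^{3/2}.$$
By Lem. 11, $D_t^{\rm g}=\mathbb EV_{N_t}(\pi)\le(1+C\delta)V_{N_t}(f_W)$.

Conversely, given $W_0,\dots,W_{t-2}$, any policy acts as an $N_t$-level quantizer of $W_{t-1}$. Hence $D_t^*\ge V_{N_t}(f_W)$. Lem. 1 transfers the resulting bound to the cost. ∎

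## VIII. Discussion and Future Work

### A. The Size of the Constant

The proof of Lem. 9 uses compactness, so Thm. 1 comes without a numerical constant. It rules out a loss that grows with the horizon, or as the rate approaches the stability limit. It does not establish the gap of under one percent computed in [1] for a one-bit Gaussian LQR example. The best constant remains to be determined, even in the Gaussian case.

### B. Other Settings

Lems. 4–6 rely on the exact optimality of an unconstrained scalar quantizer. They do not cover a Lloyd–Max iteration that is stopped early, or the event-triggered quantizer of [1]. For vector states, both the concave profile and the uniqueness in Prop. 1 are unavailable, and a different argument would be needed.

## References

[1] A. Khina, Y. Nakahira, Y. Su, H. Yıldız, and B. Hassibi, "Algorithms for optimal control with fixed-rate feedback," arXiv:1809.04917, 2018.

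[2] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[3] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, 2009.

[4] S. Yüksel, "Stochastic stabilization of noisy linear systems with fixed-rate limited feedback," *IEEE Trans. Autom. Control*, 2010.

[5] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[6] O. Sabag, V. Kostina, and B. Hassibi, "Stabilizing dynamical systems with fixed-rate feedback using constrained quantizers," in *Proc. IEEE ISIT*, 2020.

[7] S. Tatikonda, A. Sahai, and S. K. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

[8] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Autom. Control*, 2011.

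[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[10] J. Keeler, T. Linder, and S. Yüksel, "An asymptotically optimal two-part fixed-rate coding scheme for networked control with unbounded noise," *IEEE Trans. Inf. Theory*, 2023.

[11] L. Bao, M. Skoglund, and K. H. Johansson, "Iterative encoder-controller design for feedback control over noisy channels," *IEEE Trans. Autom. Control*, 2011.

[12] Y. Nakahira, "LQ vs. $\ell_\infty$ in controller design for systems with delay and quantization," in *Proc. IEEE CDC*, 2016.

[13] M. Fu, "Lack of separation principle for quantized linear quadratic Gaussian control," *IEEE Trans. Autom. Control*, 2012.

[14] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, 1982.

[15] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inf. Theory*, 1983.

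[16] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, 1996.

[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[18] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Econ. Theory*, 2005.

[19] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.

[20] T. Lewis and J. W. Thompson, "Dispersive distributions, and the connection between dispersivity and strong unimodality," *J. Appl. Probab.*, 1981.

[21] S. Graf, H. Luschgy, and G. Pagès, "The local quantization behavior of absolutely continuous probabilities," *Ann. Probab.*, 2012.

[22] S. Yüksel and S. P. Meyn, "Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels," *IEEE Trans. Autom. Control*, 2013.
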